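# The Price of Convexity in Transient Stability Certificates for Lossless Power Systems with Low-Inertia Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient stability under frequency and angle limits is commonly certified with convex invariant sets. We determine what convexity costs when some machines have little inertia. We study the swing equations on a fixed lossless network with an infinite bus and equilibrium line angles below $\pi/2$. The inertia of some, but not all, machines is multiplied by $\epsilon$. Each damping coefficient lies between fixed multiples of the inertia and of its square root, and each disturbance is bounded in proportion to the inertia.

In this setting, an explicit Lyapunov function certifies a disturbance margin independent of $\epsilon$. The best margin of a convex invariant set has exact order $\epsilon^{1/(2p)}$, where $p$ is the degree of the first nonlinear term in the Kron reduction of the light machines. The same order holds for the frequency offsets that such a set can contain. A mild loading condition gives $p=2$, and hence a fourth-root law. If each light machine exports on all its lines or imports on all of them, the best margin obtained by covering the reachable set with $N$ safe convex sets has exact order $\min\{1,N^{1/k}\epsilon^{1/4}\}$. Here $k$ is an integer read off the graph, assumed positive.

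**Index Terms:** Power systems, transient stability, Lyapunov methods, invariant sets, low inertia.

## I. Introduction

Converters with little inertia now share the grid with heavy synchronous machines. A small power imbalance is enough to drive the frequency of such a device to its protection limit. A useful stability certificate must therefore keep the whole post-fault trajectory within the frequency and angle limits, preferably under persistent disturbances.

Aolaritei, Lee, Vu and Turitsyn [1] posed this problem. They used a convex Lyapunov function, obtained from a linear matrix inequality (LMI), to construct an invariant set and a disturbance bound. Convexity also underlies the Lyapunov function family of [2], stability-constrained optimization [3], set-based reachability [4], and recent computations of the critical energy [5]. A small-gain alternative is given in [6].

Convex Lyapunov functions are known to suffice for switched linear systems [7], while some stable nonlinear vector fields admit none [8]. These results do not quantify the loss in a power system. We ask how far the approach of [1] can be improved if *every* convex set is allowed, at any computational cost.

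The answer comes from the frequency limit. It forces a light machine to stay almost in power balance, and the balanced states form a manifold that is usually curved. The safe states fill a thin layer around this manifold, and a convex subset of a thin curved layer must be short. For the model and scaling described in the abstract (Assumptions 1 and 2 below), we obtain three results.

- First, we give a closed-form certificate whose margin does not deteriorate as $\epsilon\to0$ (Theorem 1).
- Second, we find the best order attainable by convex certificates on every network. Theorem 2 constructs one with margin of order $\epsilon^{1/(2p)}$, and Theorem 3 shows that none does better. In particular, one light machine with three or more neighbors, none of them light, and one loaded line limits every convex certificate to $O(\epsilon^{1/4})$.
- Third, we count the convex pieces needed to remove the loss. If each light machine only exports or only imports, and $k\ge1$, a margin independent of $\epsilon$ needs order $\epsilon^{-k/4}$ pieces (Theorem 4). The exponent $k$ can equal the number of heavy machines.

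Several tools are borrowed. Applying an energy estimate to the differentiated equations goes back to Krasovskii [9], and related arguments appear for inertial Kuramoto oscillators [10]. The closest constrained result of this kind is the frequency-based certificate of [11] for first-order droop networks. Cross terms that make the energy strictly decreasing are standard [12], as is the small-inertia limit [13]. Lemma 3 adapts Landau's inequality [14], and counting convex pieces through midpoints is the idea of the midpoint lemma in [15]. To our knowledge, the inertia-independent bound and the sharp scaling laws are new.

Section II describes the model and the problem. Section III constructs the two certificates, and Section IV proves the limits. Section V works out an example and compares with earlier certificates. Section VI concludes.

## II. Power System Model

For $v\in\mathbb R^n$ we set $v_0=0$ and $v_{ij}=v_i-v_j$. We write $v_{\mathcal A}$ for a subvector, $\|v\|$ for the Euclidean norm, and $\|v\|_A^2=v^TAv$. Directional derivatives are written $g'[v]$ and $g''[v,v]$.

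### A. Swing equation model

The network is a connected graph on the buses $0,\dots,n$. Bus $0$ is an infinite bus, and the others are machines. Let $E$ be the incidence matrix without the row of bus $0$, and let $Y$ be the diagonal matrix of line weights $y_{ij}>0$. Let $\mathcal N_i$ be the set of neighbors of $i$, and $Y_i=\sum_{j\in\mathcal N_i}y_{ij}$. As in [1], the state $x=(\theta,\omega)$ obeys

$$
\dot\theta=\omega,\qquad M\dot\omega+D\omega+g(\theta)=\eta,\qquad g(\theta)=EY\sin(E^T\theta)-P, \tag{1}
$$

where $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$ are positive definite. The operational constraints are

$$
\mathcal P=\{x:|\theta_{ij}|\le\bar\theta_{ij}\text{ on every line}\},\qquad \mathcal S=\{x:\|\omega\|_\infty\le\bar\omega\},\qquad \bar\omega>0.
$$

**Assumption 1.** There is an equilibrium $x^*=(\theta^*,0)$ with $|\theta^*_{ij}|<\min\{\pi/2,\bar\theta_{ij}\}$ on every line.

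Put $\xi=\theta-\theta^*$. Fix $\rho>0$ such that $|\theta^*_{ij}|+\rho\le\bar\theta_{ij}$ on every line and $\alpha:=\max|\theta_{ij}^*|+\rho<\pi/2$. Let $\mathcal Q=\{\theta:|\xi_{ij}|<\rho\text{ on every line}\}$.

Let $L=L(\theta)$ be the Jacobian of $g$, and let $U$ satisfy $\nabla U=g$ and $U(\theta^*)=0$. With $L_0=(\cos\alpha)EYE^T\succ0$, on the closure of $\mathcal Q$ we have

$$
L\succeq L_0,\qquad \xi^Tg\ge\|\xi\|_{L_0}^2,\qquad U\ge\tfrac12\|\xi\|_{L_0}^2. \tag{2}
$$

**Assumption 2.** The machines are split into nonempty sets $\mathcal H$ (heavy) and $\mathcal L$ (light). For fixed $\hat m_i,\gamma,\zeta>0$ and a parameter $\epsilon\in(0,1]$,

$$
m_i=\hat m_i\ \ (i\in\mathcal H),\qquad m_i=\epsilon\hat m_i\ \ (i\in\mathcal L),\qquad \gamma m_i\le d_i\le\zeta\sqrt{m_i}\ \ (\text{all }i).
$$

This range includes both damping proportional to inertia and a fixed damping ratio.

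The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network, $\theta^*$, the limits, $\rho$, the partition, $\hat m$, $\gamma$ and $\zeta$. They do not otherwise depend on $D$, and they never depend on $\epsilon$, the disturbance bound or the number of pieces. We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$.

### B. Nonlinear Kron reduction

Write $\phi=\theta_{\mathcal H}$ and $\phi^*=\theta^*_{\mathcal H}$. The block $L_{\mathcal{LL}}(\theta^*)$ is positive definite. Near $\theta^*$, the balance equations $g_{\mathcal L}(\theta)=0$ therefore have a unique analytic solution $\theta_{\mathcal L}=h(\phi)$. We put

$$
\Theta(\phi)=(\phi,h(\phi)),\qquad s(\theta)=\theta_{\mathcal L}-h(\theta_{\mathcal H}).
$$

Let $p\ge2$ be the lowest degree of a nonzero nonlinear term in the Taylor series of $h$ at $\phi^*$. If $h$ is affine, set $p=\infty$ and $1/p=0$.

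**Lemma 1.** *There is $r_0\in(0,1]$ such that $\mathcal B=\{\theta:\|\xi\|\le r_0\}\subset\mathcal Q$ and, on $\mathcal B$, we have $\|g_{\mathcal L}\|\asymp\|s\|$ and*

$$
\|g''_{\mathcal L}[v,v]\|\le C\big(\|\xi\|^{p-2}+\|g_{\mathcal L}\|\big)\|v\|^2+C\|v\|\,\|(Lv)_{\mathcal L}\|. \tag{3}
$$

*The term $\|\xi\|^{p-2}$ is read as $1$ if $p=2$ and as $0$ if $p=\infty$.*

*Proof.* We have $g_{\mathcal L}=As$, where $A(\theta)=\int_0^1L_{\mathcal{LL}}(\phi,h(\phi)+ts)\,dt$ is smooth and invertible near $\theta^*$. This gives the first claim. Differentiating,

$$
(Lv)_{\mathcal L}=A'[v]s+As'[v],\qquad g_{\mathcal L}''[v,v]=A''[v,v]s+2A'[v]s'[v]-Ah''[v_{\mathcal H},v_{\mathcal H}].
$$

The first identity gives $\|s'[v]\|\le C\|(Lv)_{\mathcal L}\|+C\|s\|\|v\|$. Insert this in the second and use $\|h''(\phi)\|\le C\|\xi\|^{p-2}$. ∎

Call a light machine $i$ *one-signed* if the angles $\theta^*_{ij}$, $j\in\mathcal N_i$, are all positive or all negative. Consider the graph on all $n+1$ buses that keeps only the lines with a light endpoint. If it has $n_c$ components, define

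$$
k=|\mathcal H|+1-n_c .
$$

Thus $k=|\mathcal H|$ when these lines connect the whole network.

**Lemma 2.**

i) *Suppose that some light machine has at least three neighbors, none of them light, and that $\theta^*_{ij}\ne0$ on one of its lines. Then $p=2$.*

ii) *Suppose that all light machines are one-signed. Then there is a $k$-dimensional subspace $T\subseteq\mathbb R^{\mathcal H}$ such that $\|h''(\phi^*)[e,e]\|\ge c\|e\|^2$ for $e\in T$, and $h''(\phi)[e,\cdot]=0$ for $e\perp T$ and all $\phi$ near $\phi^*$. In particular, $p=2$ if $k\ge1$.*

*Proof.* Differentiate $g_{\mathcal L}(\Theta(\phi))=0$ twice at $\phi^*$ in a direction $e$. With $v=(e,h'(\phi^*)[e])$, we obtain $(Lv)_{\mathcal L}=0$ and

$$
L_{\mathcal{LL}}\,h''[e,e]=(q_i(v))_{i\in\mathcal L},\qquad q_i(v)=\sum_{j\in\mathcal N_i}y_{ij}\sin\theta^*_{ij}\;v_{ij}^2 . \tag{4}
$$

i) Let $i$ be this machine, and put $\ell_j=y_{ij}\cos\theta^*_{ij}$ and $\pi_j=y_{ij}\sin\theta^*_{ij}$. As $e$ varies, the only restriction on $(v_{ij})_{j\in\mathcal N_i}$ is $\sum_j\ell_jv_{ij}=0$. Choosing $v_{ij}=1/\ell_j$, $v_{il}=-1/\ell_l$ and the other differences zero gives $q_i=\pi_j/\ell_j^2+\pi_l/\ell_l^2$. With three or more neighbors, these sums vanish for all pairs only if every $\pi_j$ is zero.

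ii) Let $Z$ consist of the vectors $v$ with $v_{ij}=0$ on every line that has a light endpoint. Then $\dim Z=n_c-1$. Since the network is connected, each of the $n_c$ components contains a bus that is not light. Hence $v\mapsto v_{\mathcal H}$ is injective on $Z$, and the orthogonal complement $T$ of its image has dimension $k$.

For $v\in Z$ we have $g_{\mathcal L}(\theta+v)=g_{\mathcal L}(\theta)$. So $h'(\phi)[v_{\mathcal H}]=v_{\mathcal L}$ for all $\phi$ near $\phi^*$, and $h''(\phi)[v_{\mathcal H},\cdot]=0$. If $0\ne e\in T$, the vector $v$ in (4) is not in $Z$. One-signedness then makes some $q_i(v)$ nonzero, and compactness of the unit sphere gives the bound. ∎

### C. Problem formulation

A measurable disturbance is *admissible at level* $\bar\eta$ if $\eta=Mu$ with $\|u(t)\|_\infty\le\bar\eta$ for all $t$. Machine-dependent bounds are part of the formulation in [1]. The remark after Lemma 3 explains why they must shrink at the light machines.

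A *certificate* is a set $\mathcal X$ with $x^*\in\mathcal X\subseteq\mathcal P\cap\mathcal S$ such that undisturbed trajectories starting in $\mathcal X$ stay there and converge to $x^*$. The two requirements of [1] lead to two measures of its quality.

(i) The *radius* of $\mathcal X$ is the supremum of the $\sigma$ such that $(\theta^*,\omega)\in\mathcal X$ whenever $\|\omega\|_\infty\le\sigma$. These states idealize the effect of a short fault.

(ii) The *margin* of $\mathcal X$ is the supremum of the $\bar\eta$ such that $\mathcal X$ is invariant under all disturbances admissible at level $\bar\eta$.

Let $\sigma_{\rm all},\bar\eta_{\rm all}$ be the suprema of these measures over all certificates. Let $\sigma_{\rm cvx},\bar\eta_{\rm cvx}$ be the suprema over convex certificates.

We also consider a weaker requirement. The *safe set* $\mathcal K$ consists of the states whose undisturbed trajectories stay in $\mathcal P\cap\mathcal S$. It is closed and contains every certificate. Let $\mathcal R(\bar\eta)$ be the set of states reachable from $x^*$ at level $\bar\eta$, and define

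$$
\bar\eta_N=\sup\{\bar\eta:\ \mathcal R(\bar\eta)\text{ is covered by }N\text{ convex subsets of }\mathcal K\}.
$$

The pieces need not be invariant, and we may take them to be closed. A certificate that is a union of $N$ convex sets has margin at most $\bar\eta_N$. In particular, $\bar\eta_{\rm cvx}\le\bar\eta_1$.

## III. Transient Stability Analysis

### A. An inertia-independent certificate

Put $\mu=\gamma/2$ and $G=D-\mu M$. We use the function

$$
W(x)=\tfrac12\|g(\theta)+G\omega\|^2_{M^{-1}}+\tfrac12\,\omega^T\big(L(\theta)+\mu G\big)\omega. \tag{5}
$$

Choose $\chi$ such that $v_i^2,\,v_{ij}^2\le\chi\|v\|_{L_0}^2$ for all vectors $v$, all machines and all lines. Choose $\nu$ and $\beta$ with

$$
D\preceq\nu L_0,\qquad \beta\ge\frac12\sum_id_i+\frac4\mu\sum_{\text{lines}}y_{ij},
$$

and set

$$
\lambda=\frac{\mu}{2+6\mu\nu},\qquad w=\frac1{2\chi}\min\Big\{\bar\omega^2,\ \mu^2\cot^2\alpha,\ \frac{\mu\rho^2}{4\nu}\Big\}.
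$$

None of these numbers involves $M$.

**Theorem 1.** *Let Assumption 1 hold, and let $M$ be any inertia matrix with $\gamma M\preceq D$. Then $\mathcal X_W=\{x:\theta\in\mathcal Q,\ W(x)<w\}$ is a certificate with margin at least $\sqrt{\lambda w/\beta}$. In this set,*

$$
\dot W\le-\lambda W+\beta\bar\eta^2. \tag{6}
$$

*Proof.* We have $\mu M\preceq G\preceq\nu L_0$, and so $L_0^{-1}\preceq\nu G^{-1}\preceq(\nu/\mu)M^{-1}$. Let $f=g+G\omega$. On the closure of $\mathcal Q$, (2) gives

$$
\|\xi\|_{L_0}\le\|g\|_{L_0^{-1}}\le\sqrt{\nu/\mu}\,\big(\|f\|_{M^{-1}}+\sqrt\mu\|\omega\|_G\big)\le2\sqrt{\nu W/\mu},\qquad \|\omega\|_{L_0}\le\sqrt{2W}. \tag{7}
$$

If in addition $W\le w$, it follows that

$$
|\omega_i|\le\bar\omega,\qquad|\omega_{ij}|\le\mu\cot\alpha,\qquad|\xi_{ij}|\le\rho/\sqrt2. \tag{8}
$$

In particular, $\mathcal X_W\subseteq\mathcal P\cap\mathcal S$.

Let $a=-M^{-1}(g+D\omega)$. Then $\dot\omega=a+u$ and $M\dot a=-L\omega-D(a+u)$. Since $f=-M(a+\mu\omega)$,

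$$
W=\tfrac12\|a\|_M^2+\tfrac12\|\omega\|_L^2+\mu\big(\omega^TMa+\tfrac12\|\omega\|_D^2\big).
$$

The derivative of the last bracket is $\|a\|_M^2+u^TMa-\|\omega\|_L^2$. Therefore

$$
\dot W=-\|a\|_G^2-\mu\|\omega\|_L^2+u^TL\omega-u^TGa+\tfrac12\omega^T\dot L\omega .
$$

By (8), $\omega^T\dot L\omega=-\sum_{\text{lines}}y_{ij}\sin\theta_{ij}\,\omega_{ij}^3\le\mu\|\omega\|_L^2$. Young's inequality then yields

$$
\dot W\le-\tfrac12\|a\|_G^2-\tfrac\mu4\|\omega\|_L^2+\tfrac12\|u\|_G^2+\tfrac1\mu\|u\|_L^2 .
$$

The last two terms sum to at most $\beta\bar\eta^2$. From (5),

$$
W\le\|a\|_M^2+\mu^2\|\omega\|_M^2+\tfrac12\|\omega\|_L^2+\tfrac\mu2\|\omega\|_G^2\le\tfrac1\mu\|a\|_G^2+\tfrac{1+3\mu\nu}2\|\omega\|_L^2 .
$$

These two estimates prove (6).

If $\beta\bar\eta^2\le\lambda w$, then (6) prevents $W$ from reaching $w$ in finite time, and (8) prevents $\theta$ from reaching the boundary of $\mathcal Q$. So $\mathcal X_W$ is invariant. If $u=0$, then $W\to0$, and (7) gives $x\to x^*$. ∎

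Under Assumption 2 we fix $\nu$ and $\beta$ independently of $\epsilon$ and $D$. We also have $\|G\omega\|_{M^{-1}}\le\zeta\|\omega\|$. Together with (7), this gives

$$
W\asymp\|\xi\|^2+\|\omega\|^2+\epsilon^{-1}\|g_{\mathcal L}\|^2\qquad(\theta\in\mathcal Q). \tag{9}
$$

Hence $\mathcal X_W$ has radius and margin at least $c$.

### B. Convex Lyapunov function

The set $\mathcal X_W$ follows the manifold $g_{\mathcal L}=0$ and need not be convex. We restore convexity by adding a multiple of the modified energy

$$
F(x)=\tfrac12\|\omega+\mu\xi\|_M^2+U(\theta)+\tfrac\mu2\|\xi\|_G^2 .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $K_0\ge1$ with the following property. For $K=K_0\epsilon^{-1/p}$ and $V=W+KF$, the set*

$$
\mathcal X_V=\{x:\theta\in\mathcal Q,\ V(x)<w\}
$$

*is a convex certificate, and $V$ is strictly convex on it. Its radius and margin are at least $c\,\epsilon^{1/(2p)}$.*

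*Proof.* **Invariance.** For $\theta\in\mathcal Q$ we have $c\|\xi\|^2\le F\le C(\|\xi\|^2+\|\omega\|_M^2)$ and

$$
\dot F=-\|\omega\|_G^2-\mu\,\xi^Tg+(\omega+\mu\xi)^TMu\le-cF+C\bar\eta^2 .
$$

Since $\mathcal X_V\subseteq\mathcal X_W$, (6) gives $\dot V\le-cV+CK\bar\eta^2$ in $\mathcal X_V$. As in Theorem 1, $\mathcal X_V$ is a certificate with margin at least $cK^{-1/2}$. By (9), $V(\theta^*,\omega)\le CK\|\omega\|^2$, so the radius is also at least $cK^{-1/2}$.

**Hessian.** The constants in this step do not depend on $K_0$. At a point of $\mathcal X_V$,

$$
\|\omega\|\le C,\qquad\|f\|_{M^{-1}}\le C,\qquad\|g_{\mathcal L}\|\le C\sqrt\epsilon,\qquad\|\xi\|^2\le C/K .
$$

For large $K_0$, the last bound gives $\|\xi\|\le r_0\epsilon^{1/(2p)}$. Hence Lemma 1 applies, and $\epsilon^{-1/2}\|\xi\|^{p-2}\le\epsilon^{-1/p}$.

Take a direction $(v,z)$ and put $J=\|Lv+Gz\|_{M^{-1}}$. The second derivative of $W$ in this direction is

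$$
W''=J^2+f^TM^{-1}g''[v,v]+z^T(L+\mu G)z+2\omega^TL'[v]z+\tfrac12\omega^TL''[v,v]\omega .
$$

The upper bound on the damping gives $\|(Lv)_{\mathcal L}\|\le C\sqrt\epsilon\,(J+\|z\|)$. By (3),

$$
|f^TM^{-1}g''[v,v]|\le C\|v\|^2+C\epsilon^{-1/2}\|g_{\mathcal L}''[v,v]\|\le C\epsilon^{-1/p}\|v\|^2+C\|v\|(J+\|z\|).
$$

The last two terms of $W''$ are at most $C\|v\|\|z\|+C\|v\|^2$ in absolute value. Young's inequality now gives

$$
W''\ge\tfrac12\|z\|_{L_0}^2-C\epsilon^{-1/p}\|v\|^2 .
$$

Since $F''\ge\|v\|_{L_0}^2$, a sufficiently large constant $K_0$ makes the Hessian of $V$ positive definite throughout $\mathcal X_V$.

**Convexity of the set.** We use the standard local-to-global argument. The set $\mathcal X_V$ is open. It is connected, because it contains $x^*$ and all its undisturbed trajectories converge to $x^*$.

Fix $x\in\mathcal X_V$. The points $y\in\mathcal X_V$ with $[x,y]\subset\mathcal X_V$ form a nonempty open set. Suppose that such points $y_l$ converge to $y\in\mathcal X_V$. The function $V$ is convex on each segment $[x,y_l]$, so in the limit $V\le\max\{V(x),V(y)\}<w$ on $[x,y]$. As $\mathcal Q$ is convex, $[x,y]\subset\mathcal X_V$. The set of such points is thus also relatively closed, and it equals $\mathcal X_V$. ∎

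## IV. Limits on the Robustness Measure

Put

$$
\kappa=\max_{i\in\mathcal L}\,(d_i+\sqrt{m_i}).
$$

Assumption 2 gives $\kappa\le C\sqrt\epsilon$. Lemmas 3 and 4 and Theorem 3 do not use this bound: they hold for arbitrary positive damping at the light machines.

### A. Geometry of the safe set

Define $\Delta(\phi,\phi')=h(\phi)+h(\phi')-2h\big(\tfrac{\phi+\phi'}2\big)$.

**Lemma 3.** *Every $(\theta,\omega)\in\mathcal K$ satisfies*

$$
|g_i(\theta)|\le\bar\omega\big(d_i+\sqrt{8m_iY_i}\big)\qquad\text{for all }i. \tag{10}
$$

*If a convex subset of $\mathcal K$ contains two states with angles $\theta,\theta'\in\mathcal B$, then*

$$
\|\Delta(\theta_{\mathcal H},\theta'_{\mathcal H})\|\le C\kappa. \tag{11}
$$

*Proof.* Along the undisturbed trajectory, $|\dot g_i|\le2Y_i\bar\omega$. Integrating the $i$th swing equation over $[0,\tau]$ gives

$$
\tau|g_i(\theta(0))|\le2m_i\bar\omega+d_i\bar\omega\tau+Y_i\bar\omega\tau^2 .
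$$

The choice $\tau=\sqrt{2m_i/Y_i}$ proves (10).

By (10) and Lemma 1, $\|s\|\le C\kappa$ at $\theta$, at $\theta'$ and at their midpoint. Finally, $\Delta(\theta_{\mathcal H},\theta'_{\mathcal H})=2s\big(\tfrac{\theta+\theta'}2\big)-s(\theta)-s(\theta')$. ∎

*Remark.* The same computation shows that a constant disturbance at machine $i$, applied from $x^*$, violates the frequency limit if it exceeds the right side of (10). An unweighted disturbance bound therefore tends to zero with $\kappa$ for physical reasons, whatever certificate is used.

**Lemma 4.** *If $\mathcal R(\bar\eta)\subseteq\mathcal S$, then $\bar\eta\le C$. Moreover, every state $(\Theta(\phi),0)$ with $\|\phi-\phi^*\|\le c\bar\eta$ is the limit of a trajectory that starts at $x^*$, is driven at level $\bar\eta$, and keeps its angles in $\mathcal B$.*

*Proof.* Apply $u_j=\bar\eta$ at one heavy machine $j$. Since $|g_j|\le2Y_j$, we have $m_j\dot\omega_j\ge m_j\bar\eta-d_j\bar\omega-2Y_j$. The right side cannot be positive, so $\bar\eta\le C$.

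Next apply the constant disturbance $b=g(\Theta(\phi))$. It vanishes on $\mathcal L$ and satisfies $\|b\|\le C\|\phi-\phi^*\|$, so it is admissible for small $c$. The function $\frac12\|\omega\|_M^2+U-b^T\xi$ starts at zero and has derivative $-\|\omega\|_D^2$. By (2), $\|\xi\|\le C\|b\|$ as long as $\theta\in\mathcal Q$, so the angles stay in $\mathcal B$ for small $c$.

By LaSalle's principle, the trajectory approaches the set where $\omega=0$ and $g(\theta)=b$. The map $g$ is strictly monotone on $\mathcal Q$, so the limit is $(\Theta(\phi),0)$. ∎

### B. Convex certificates

**Theorem 3.** *Let Assumptions 1 and 2 hold, except that the light machines may have any positive damping. If $p<\infty$, then*

$$
\bar\eta_{\rm cvx}\le\bar\eta_1\le C\kappa^{1/p},\qquad\sigma_{\rm cvx}\le C\kappa^{1/p}.
$$

*The margin bound uses only constant disturbances at heavy machines.*

*Proof.* Let $h_p$ be the Taylor term of $h$ of degree $p$, and choose a unit vector $e_0$ with $h_p(e_0)\ne0$. We have

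$$
\Delta(\phi^*,\phi^*+e)=(1-2^{1-p})h_p(e)+O(\|e\|^{p+1}).
$$

Hence there is a fixed open cone around $e_0$ in which

$$
\|\Delta(\phi^*,\phi^*+e)\|\ge c\|e\|^p\qquad\text{whenever }\|e\|\le c. \tag{12}
$$

Suppose that a closed convex subset of $\mathcal K$ contains $\mathcal R(\bar\eta)$. By Lemma 4, it contains $x^*$ and $(\Theta(\phi^*+c\bar\eta e_0),0)$. Comparing (11) with (12) gives $\bar\eta^p\le C\kappa$.

Now let $\mathcal X$ be a convex certificate with radius $\sigma_0>0$. Since $\sigma_0\le\bar\omega$, we can take $\sigma=c\sigma_0$ below any prescribed constant. Consider the undisturbed trajectory starting at $\theta=\theta^*$, $\omega_{\mathcal H}=\sigma e_0$, $\omega_{\mathcal L}=0$. It lies in $\mathcal X$, and its energy $\frac12\|\omega\|_M^2+U$ is at most $C\sigma^2$.

Therefore $\theta(t)\in\mathcal B$ and $\|\xi\|+\|\omega_{\mathcal H}\|\le C\sigma$. The heavy swing equations then give $\|\dot\omega_{\mathcal H}\|\le C\sigma$, and so

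$$
\|\xi_{\mathcal H}(\tau)-\sigma\tau e_0\|\le C\sigma\tau^2 .
$$

For a small constant $\tau$, the vector $\xi_{\mathcal H}(\tau)$ lies in the cone and has norm at least $\sigma\tau/2$. Applying (11) and (12) to $x^*$ and $x(\tau)$ gives $\sigma_0^p\le C\kappa$. ∎

Theorems 1–3, together with the bounds $\bar\eta\le C$ and $\sigma\le\bar\omega$, give the following law.

**Corollary.** *Under Assumptions 1 and 2, for every $p\in\{2,3,\dots,\infty\}$,*

$$
\bar\eta_{\rm all}\asymp\sigma_{\rm all}\asymp1,\qquad\bar\eta_{\rm cvx}\asymp\bar\eta_1\asymp\sigma_{\rm cvx}\asymp\epsilon^{1/(2p)} .
$$

*The loss due to convexity is bounded as $\epsilon\to0$ if and only if $h$ is affine. Under the hypothesis of Lemma 2(i), the loss has order $\epsilon^{-1/4}$.*

*Remark.* The proof of Theorem 3 uses only states with angles in $\mathcal B$, and $r_0$ can be decreased. It therefore covers every certificate whose part over a fixed neighborhood of $\theta^*$ is convex. This includes the sets of [1] for all parameter choices. It also includes certificates built from sublevel sets of the energy or of the functions in [2], since these functions are convex where all line angles are below $\pi/2$.

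### C. Several convex pieces

Splitting a set into pieces is the usual remedy for nonconvexity in reachability computations. The next theorem determines how much it can gain.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let every light machine be one-signed, and let $k\ge1$. Then, for all integers $N\ge1$,*

$$
\bar\eta_N\asymp\min\{1,\ N^{1/k}\epsilon^{1/4}\}.
$$

*In particular, a certificate with a fixed positive margin can be a union of $N$ convex sets only if $N=\Omega(\epsilon^{-k/4})$.*

*Proof.* **Upper bound.** Let $T$ be the subspace of Lemma 2(ii). For $\phi,\phi'\in\phi^*+T$ and $e=\phi-\phi'$,

$$
\Delta(\phi,\phi')=\int_{-1/2}^{1/2}\big(\tfrac12-|t|\big)\,h''\big(\tfrac{\phi+\phi'}2+te\big)[e,e]\,dt .
$$

By continuity of $h''$, we have $\|\Delta(\phi,\phi')\|\ge c\|e\|^2$ when both points are within a fixed small distance of $\phi^*$.

Suppose that $N$ closed convex subsets of $\mathcal K$ cover $\mathcal R(\bar\eta)$. By Lemma 4, $\bar\eta\le C$, and the pieces cover the states $(\Theta(\phi),0)$ for all $\phi$ in a ball of radius $c\bar\eta$ in $\phi^*+T$. By (11), the values of $\phi$ belonging to one piece form a set of diameter at most $C\sqrt\kappa\le C\epsilon^{1/4}$. Comparing $k$-dimensional volumes gives $\bar\eta^k\le CN\epsilon^{k/4}$.

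**Lower bound.** Let $\bar\eta\le c$. By (6), $W\le\beta\bar\eta^2/\lambda$ on $\mathcal R(\bar\eta)$. By (9) and Lemma 1, on this set

$$
\theta\in\mathcal B,\qquad\|\xi\|+\|\omega\|\le C\bar\eta,\qquad\|s\|\le C\sqrt\epsilon\,\bar\eta .
$$

The orthogonal projections of $\xi_{\mathcal H}$ onto $T$ lie in a cube of side $C\bar\eta$. Divide it into $\lfloor N^{1/k}\rfloor^k\le N$ cubes of side $\delta\le C\bar\eta N^{-1/k}$. For each small cube, take the convex hull of the reachable states that project into it.

Consider a point $x=\sum_lt_lx^l$ of one such hull, with heavy angles $\phi=\sum_lt_l\phi^l$. It satisfies $\theta\in\mathcal B$ and $\|\xi\|+\|\omega\|\le C\bar\eta$, and

$$
s(\theta)=\sum_lt_ls(\theta^l)+\Big(\sum_lt_lh(\phi^l)-h(\phi)\Big).
$$

Expand $h$ about $\phi$. The linear terms cancel, and $h''$ annihilates $T^\perp$, so the bracket has norm at most $C\delta^2$. Lemma 1 and (9) give

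$$
W(x)\le C\big(\bar\eta^2+\delta^4/\epsilon\big).
$$

This is less than $w$ if $\bar\eta\le c\min\{1,N^{1/k}\epsilon^{1/4}\}$. Each hull then lies in $\mathcal X_W\subseteq\mathcal K$. ∎

## V. Example and Comparison

Consider a light machine $1$ placed between the infinite bus and a heavy machine $2$. Take $y_{10}=y_{12}=1$ and $P=(1,-\frac12)$, so that $\theta^*=(\pi/6,0)$. Then $k=1$, $p=2$, and

$$
g_1=2\sin\big(\theta_1-\tfrac{\theta_2}2\big)\cos\tfrac{\theta_2}2-1,\qquad h(\phi)=\frac\phi2+\arcsin\frac1{2\cos(\phi/2)} .
$$

The steady states $\Theta(\pm\phi)$ are produced by constant disturbances at machine $2$ of size at most $|\phi|/2$. At their midpoint, $g_1=\sec(\phi/2)-1\ge\phi^2/8$. Lemma 4 and (10) therefore give

$$
m_2\,\bar\eta_{\rm cvx}\le\sqrt{2\bar\omega\,\big(d_1+4\sqrt{m_1}\big)}
$$

whenever the right side is sufficiently small. Under Assumption 2, the margin of Theorem 1 stays bounded below as $m_1\to0$.

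The same graph realizes other exponents. For $P=0$, $\theta^*=0$ and general weights, put $t=(y_{12}-y_{10})/(y_{12}+y_{10})$. Then

$$
h(\phi)=\tfrac\phi2+\arctan\big(t\tan\tfrac\phi2\big)=\tfrac{1+t}2\phi+\tfrac{t(1-t^2)}{24}\phi^3+O(\phi^5).
$$

The best convex margin has order $\epsilon^{1/6}$ for unequal weights and order $1$ for equal weights.

We next compare Theorem 2 with two earlier certificates. A sublevel set of the energy that lies in $\mathcal S$ has level at most $\frac12\bar\omega^2\min_im_i$. Its radius is therefore $O(\epsilon^{1/2})$.

For the LMI of [1], put $z=E^T\xi$ and $\psi=z-\sin(E^T\theta)+\sin(E^T\theta^*)$. The undisturbed system becomes

$$
M\ddot\xi+D\dot\xi+EYE^T\xi=EY\psi. \tag{13}
$$

Write $\tilde x=x-x^*$. The condition $R\preceq0$ of [1] requires a symmetric matrix $\Pi$ and diagonal matrices $\Lambda\succeq0$, $\Gamma\succ0$ such that

$$
\tilde x^T\Pi\dot{\tilde x}+\psi^T\Lambda\dot z+\psi^T\Gamma(Sz-\psi)\le0 \tag{14}
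$$

along (13), with $\psi$ treated as a free input. Here $S$ is the diagonal matrix of sector widths. In the problem formulation of [1], these widths are at least $1-2/\pi$. The classical test with a periodic input gives the following.

**Proposition.** *Let $D=\gamma M$ and $S\succeq S_0I$ with $0<S_0\le1$. If $m_i<S_0^2Y_i/(4\gamma^2)$ for some $i$, then (14) is infeasible.*

*Proof.* By the Rayleigh quotient, there is an eigenpair $EYE^Tv=\Omega^2Mv$ with $\Omega^2\ge Y_i/m_i>4\gamma^2/S_0^2$. Put

$$
a_1=S_0/2,\qquad\varpi=\Omega\sqrt{1-a_1},\qquad a_2=\gamma\varpi/\Omega^2<S_0/2 .
$$

Then $\xi=v\cos\varpi t$ and $\psi=(a_1\cos\varpi t-a_2\sin\varpi t)E^Tv$ solve (13). The average of the left side of (14) over a period is

$$
\tfrac12\varpi a_2\|E^Tv\|_\Lambda^2+\tfrac12\sum_l\Gamma_{ll}(E^Tv)_l^2\big(S_{ll}a_1-a_1^2-a_2^2\big)>0,
$$

which contradicts (14). ∎

Thus, for $D=\gamma M$, $p=2$ and small $\epsilon$, the approaches compare as follows.

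| Certificate | Radius |
|---|---|
| LMI of [1], with fixed sector widths | none (infeasible) |
| Energy sublevel set | $O(\epsilon^{1/2})$ |
| Best convex set, attained in order by $\mathcal X_V$ | $\Theta(\epsilon^{1/4})$ |
| Best set, attained in order by $\mathcal X_W$ | $\Theta(1)$ |

## VI. Conclusion

We determined how far convex certificates of constrained transient stability can be improved on a fixed lossless network with light machines. Under Assumptions 1 and 2, and with disturbances weighted by inertia, their best radius and margin have order $\epsilon^{1/(2p)}$. The obstruction lies in the shape of the safe set, so no choice of convex Lyapunov function or solver removes it. For one-signed light machines and $k\ge1$, removing it by a convex cover takes order $\epsilon^{-k/4}$ pieces. The single closed-form function (5) removes it directly.

The constants in these laws depend on the network, and we have not studied their growth with its size. When the damping of the light machines is much larger than the square root of their inertia, Theorem 3 still applies, but we have not proved a matching construction.
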